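# On Fitting All Low-Dimensional Gaussian Marginals to Relative Accuracy with ℓ₀-Constrained Inverse Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity of the inverse covariance matrix is usually treated as an assumption about the data. We show that, as far as low-dimensional marginals are concerned, it can always be achieved. Let $\mathbf S$ be an $n\times n$ positive semidefinite matrix whose $r\times r$ principal submatrices are nonsingular. We construct a positive definite $\mathbf X$ with $O(r^2n/\epsilon^2)$ nonzeros such that $\mathbf X^{-1}$ reproduces the variance of every linear combination of $r$ variables within a factor $1\pm\epsilon$. The bound involves no eigenvalue of $\mathbf S$. For fixed $r\ge2$ and $\epsilon\ge n^{-0.49}$, it is optimal up to a constant factor. The matrix is computed by a deterministic homotopy method applied to the Gaussian likelihood, in $O(n^3(\log n+\epsilon^{-2}))$ real arithmetic operations when $r=2$. We also determine when vertices of high degree can be avoided. For fixed $r$ and $\epsilon\le1/2$, a maximum degree independent of $n$ suffices for all positive definite $\mathbf S$ if and only if $r\le2$. For each fixed $r\ge4$, the degree needed in the worst case has order $\log n$.

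**Summary of Contribution:** We determine how the accuracy of fixed-size marginals trades off against the cardinality budget in inverse covariance estimation. We give an algorithm that attains this trade-off with an operation count independent of conditioning.

**Keywords:** ℓ₀-constrained • inverse covariance • homotopy • sparsification • relative error

## 1. Introduction

Given $m$ independent samples $\mathbf y_1,\dots,\mathbf y_m$ from an $n$-variate Gaussian distribution $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, let $\mathbf S=\frac1m\sum_i\mathbf y_i\mathbf y_i^T$. Likelihood methods estimate $\boldsymbol\Sigma^{-1}$ by minimizing

$$f_0(\mathbf X)=\operatorname{tr}(\mathbf{SX})-\log\det\mathbf X. \tag{1}$$

Zeros of $\mathbf X$ represent conditional independences, so a sparse solution is preferred. The graphical lasso (Friedman et al. 2008) seeks one through the convex model

$$\min_{\mathbf X\succ\mathbf 0}\ f_0(\mathbf X)+\lambda\|\mathbf X\|_1. \tag{2}$$

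Phan and Menickelly (2020) instead study

$$\min_{\mathbf X\succ\mathbf 0}\ f_0(\mathbf X)\quad\text{s.t.}\quad\|\mathbf X\|_0\le\kappa,\quad X_{ij}=0\ \ \forall(i,j)\in\Im, \tag{3}$$

where $\kappa$ is a budget of nonzeros and $\Im$ is a set of prescribed zeros. They prove that their homotopy method accumulates at stationary points, provided that a level set is compact. In their experiments it reaches much higher likelihoods than (2), including on data with no known sparse structure. They leave nonasymptotic rates and consistency open.

Their experiments raise a basic question: how much of an *arbitrary* covariance matrix can a feasible point of (3) reproduce? Classical estimation theory, such as that of Rothman et al. (2008), assumes a sparse and well-conditioned truth and does not address this question.

We measure accuracy on all small marginals at once. A matrix $\mathbf X\succ\mathbf 0$ is an **$(r,\epsilon)$-fit** of $\mathbf S$ if

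$$(1-\epsilon)\,\mathbf S[T]\preceq\mathbf X^{-1}[T]\preceq(1+\epsilon)\,\mathbf S[T] \tag{4}$$

for every set $T$ of at most $r$ variables, where $[T]$ denotes a principal submatrix. Condition (4) is a relative bound on the gradient $\mathbf S-\mathbf X^{-1}$ of $f_0$. Unlike an entrywise bound, it preserves every conditional variance and every near-collinearity among $r$ variables, at any scale.

Our main contribution is that **every $\mathbf S\succeq\mathbf 0$ with nonsingular $r\times r$ principal submatrices has an $(r,\epsilon)$-fit with $O(r^2n/\epsilon^2)$ nonzeros** (Theorem 2). A descent method for $f_0$ finds it, even when $\mathbf S$ is singular and (3) is unbounded below. We add three groups of results.

- **Optimality.** For fixed $r\ge2$ and $\epsilon\ge n^{-0.49}$, the order $n/\epsilon^2$ cannot be improved. If $\mathbf S^{-1}$ is diagonally dominant, the same algorithm needs only order $n/\epsilon$ nonzeros, which is optimal for that class when $\epsilon\ge n^{-0.99}$ (Theorems 2 and 4).
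- **Statistics and likelihood.** With $O(r\epsilon^{-2}\log n)$ samples, the output is with high probability an $(r,\epsilon)$-fit of any $\boldsymbol\Sigma\succ\mathbf 0$ (Corollary 1). For a correlation matrix with no perfectly correlated pair and for $\lambda\le1$, the algorithm exceeds the likelihood of the solution of (2) with $O(n/\lambda^2)$ nonzeros. That solution may have $n^2$ nonzeros (Corollary 2).
- **A threshold for hubs.** Fix $\epsilon\le1/2$ and let $\mathbf S$ range over positive definite matrices. Pairs can always be fitted with bounded maximum degree, and triples cannot. For fixed $r\ge4$, the worst-case maximum degree is $\Theta(\log n)$, although bounded average degree suffices (Theorem 5).

We do not claim to solve (3) to global optimality or to recover a true graph.

Adding interactions one at a time goes back to Dempster (1972). Our step is a rank-one form of iterative proportional scaling (Speed and Kiiveri 1986), also used by Kulis et al. (2009). Recent greedy methods include those of Bond et al. (2026) and Ferrando et al. (2026). The former prove a linear rate for the objective on a fixed graph, with a constant that depends on the extreme eigenvalues over a level set. For the upper inequality of (4) alone, sparse solutions are familiar from ellipsoidal rounding and optimal design (Khachiyan 1996, Kumar and Yıldırım 2005, Madan et al. 2019), and we borrow our initial point from that literature.

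The closest potential argument that we know is that of Christiano (2014). He uses a log-determinant shifted by the identity to remove a factor $\log n$ from the additive prediction of bounded matrix entries. A fixed shift erases directions of small variance, so it does not give (4). We use a shift that follows the iterate.

Spectral sparsification (Batson et al. 2012) gives $O(n/\epsilon^2)$ terms when $\mathbf S^{-1}$ is already a nonnegative sum of sparse rank-one matrices. Echave-Sustaeta Rodríguez et al. (2026) apply spectral sparsification to totally positive models. Its conclusion is stronger than (4), but a general covariance matrix has no such decomposition. Random projection (Johnson and Lindenstrauss 1984) applies to every $\mathbf S$ at the cost of a factor $\log n$. Alon and Klartag (2017) and Indyk and Wagner (2022) give optimal bit encodings of inner products and distances, but these encodings are not graphical models.

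Section 2 contains preliminary results. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds and the degree threshold. Section 6 concludes.

### 1.1. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf e_i$ for the coordinate vectors. For a matrix, $\|\mathbf X\|_0$ is the number of nonzeros and $\|\mathbf X\|_1=\sum_{ij}|X_{ij}|$. Vector norms are Euclidean, and logarithms are natural. The graph of $\mathbf X$ joins $i\ne j$ when $X_{ij}\ne0$. The letter $C$ and the $O(\cdot)$ notation denote absolute constants. Operation counts refer to exact real arithmetic with comparisons and square roots. Throughout, $2\le r\le n$.

## 2. Preliminary Results

It is convenient to allow an arbitrary family of linear combinations.

**Definition 1.** A *test set* for $\mathbf S\succeq\mathbf 0$ is a compact set $\mathcal V$ that spans $\mathbb R^n$ and satisfies $\mathbf v^T\mathbf S\mathbf v=1$ for all $\mathbf v\in\mathcal V$. For $\mathbf X\succ\mathbf 0$ and symmetric $\mathbf Z$, define

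$$\operatorname{err}(\mathbf X)=\max_{\mathbf v\in\mathcal V}|\mathbf v^T\mathbf X^{-1}\mathbf v-1|,\qquad \|\mathbf Z\|_{\mathcal V}=\inf\Big\{\sum_j|c_j|:\mathbf Z=\sum_jc_j\mathbf v_j\mathbf v_j^T,\ \mathbf v_j\in\mathcal V\Big\}.$$

The infimum is $+\infty$ if there is no representation.

If $\mathbf Z$ has a representation with all $c_j\ge0$, then

$$\|\mathbf Z\|_{\mathcal V}\le\sum_jc_j=\operatorname{tr}(\mathbf{SZ}). \tag{5}$$

Our main example arises as follows.

**Assumption 1.** *The family $\mathcal T$ consists of subsets of $[n]$ of size at most $r$, it covers $[n]$, and $\mathbf S[T]\succ\mathbf 0$ for every $T\in\mathcal T$.*

Under this assumption, let $\mathcal V(\mathcal T)$ consist of the vectors that are supported on a member of $\mathcal T$ and satisfy $\mathbf v^T\mathbf S\mathbf v=1$. This is a test set. For it, $\operatorname{err}(\mathbf X)\le\epsilon$ means that (4) holds for all $T\in\mathcal T$.

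The next lemma takes the place of compactness of level sets. Although $f_0$ may be unbounded below, any approximate fit is within $O(n)$ of the infimum of a suitably penalized objective.

**Lemma 1.** *Suppose that $\mathbf X\succ\mathbf 0$, $\operatorname{tr}(\mathbf{SX})\le n$, and $\operatorname{err}(\mathbf X)\le\eta$, where $\eta>0$. Then, for all $\mathbf Z\succ\mathbf 0$ and $\theta\in(0,1]$,*

$$f_0(\mathbf X)\le f_0(\mathbf Z)+\theta\eta\|\mathbf Z\|_{\mathcal V}+n\log(1/\theta).$$

**Proof.** Put $\mathbf Y=(1-\theta)\mathbf S+\theta\mathbf X^{-1}$. We have $|\mathbf v^T(\mathbf Y-\mathbf S)\mathbf v|\le\theta\eta$ on $\mathcal V$, and hence

$$\operatorname{tr}(\mathbf{YZ})\le\operatorname{tr}(\mathbf{SZ})+\theta\eta\|\mathbf Z\|_{\mathcal V}.$$

Apply $x-\log x\ge1$ to the eigenvalues of $\mathbf{YZ}$, and then use $\mathbf Y\succeq\theta\mathbf X^{-1}$. This gives

$$\operatorname{tr}(\mathbf{YZ})-\log\det\mathbf Z\ge n+\log\det\mathbf Y\ge n-\log\det\mathbf X+n\log\theta\ge f_0(\mathbf X)+n\log\theta.$$

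Combining the two displays proves the claim. □

We also use two known results. The first follows from the singular value bounds for Gaussian matrices (Davidson and Szarek 2001, theorem II.13) and a union bound over the $r$-subsets.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $\boldsymbol\Sigma\succ\mathbf 0$, $\epsilon\in(0,1)$, and $m\ge C_0r\epsilon^{-2}\log n$. With probability at least $1-1/n$, the sample covariance $\mathbf S$ of $m$ draws from $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ satisfies $(1-\epsilon)\boldsymbol\Sigma[T]\preceq\mathbf S[T]\preceq(1+\epsilon)\boldsymbol\Sigma[T]$ for all $|T|\le r$.*

**Lemma 3** (Warren 1968, Pollack and Roy 1993). *A list of $P$ real polynomials of degree at most $d\ge1$ in $\nu$ variables takes at most $(8edP)^\nu$ sign patterns in $\{-,0,+\}^P$.*

## 3. Homotopy Rank-One Algorithm

The algorithm corrects one badly fitted variance at a time. It does so for a decreasing sequence of tolerances, and each stage is warm started from the preceding one.

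### 3.1. The Update Step

Given $\mathbf X\succ\mathbf 0$ and $\mathbf v\in\mathcal V$, put $q=\mathbf v^T\mathbf X^{-1}\mathbf v$ and

$$\widetilde{\mathbf X}=\mathbf X+\Big(1-\frac1q\Big)\mathbf v\mathbf v^T,\qquad \mathbf X^+=\min\Big\{1,\frac n{\operatorname{tr}(\mathbf S\widetilde{\mathbf X})}\Big\}\widetilde{\mathbf X}. \tag{6}$$

The coefficient of $\mathbf v\mathbf v^T$ may have either sign.

**Lemma 4.** *Let $0<\eta\le1$, $|q-1|>\eta$, and $\|\mathbf X\|_{\mathcal V}<\infty$. Then $\mathbf X^+\succ\mathbf 0$, $\operatorname{tr}(\mathbf{SX}^+)\le n$, and*

$$f_0(\mathbf X^+)\le f_0(\mathbf X)-\frac{\eta^2}{12}, \tag{7}$$

$$f_0(\mathbf X^+)+\frac\eta{12}\|\mathbf X^+\|_{\mathcal V}\le f_0(\mathbf X)+\frac\eta{12}\|\mathbf X\|_{\mathcal V}-\frac{\eta^2}{24}. \tag{8}$$

**Proof.** Let $c=1-1/q$. Then $c<1$ and $|c|\ge\eta/2$. Because $1+cq=q>0$, the matrix $\widetilde{\mathbf X}$ is positive definite, and

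$$f_0(\mathbf X)-f_0(\widetilde{\mathbf X})=-c-\log(1-c)=:h(c).$$

The function $h$ is convex, vanishes at zero, and satisfies $h(x)\ge x^2/3$ for $|x|\le1/2$. Comparing with $x=\pm\eta/2$ gives $h(c)\ge\eta|c|/6$. Moreover, $\|\widetilde{\mathbf X}\|_{\mathcal V}\le\|\mathbf X\|_{\mathcal V}+|c|$. Thus (7) and (8) hold with $\widetilde{\mathbf X}$ in place of $\mathbf X^+$.

If the scaling factor in (6) is less than one, it minimizes $f_0$ on the ray through $\widetilde{\mathbf X}$. Scaling therefore increases neither $f_0$ nor $\|\cdot\|_{\mathcal V}$. □

### 3.2. The Initial Point

We combine the exchange method of optimal design (Fedorov 1972, Madan et al. 2019) with a greedy choice of basis in the spirit of Kumar and Yıldırım (2005).

**Lemma 5.** *There are $\mathbf v_1,\dots,\mathbf v_{2n}\in\mathcal V$ such that $\mathbf X^0=\frac12\sum_j\mathbf v_j\mathbf v_j^T$ is positive definite and $\operatorname{err}(\mathbf X^0)\le4$. For $\mathcal V=\mathcal V(\mathcal T)$, they can be found with $n$ greedy selections and $O(n\log n)$ exchanges.*

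**Proof.** Start with a basis contained in $\mathcal V$, take each vector twice, and put $\mathbf A=\sum_j\mathbf v_j\mathbf v_j^T$. Because $\sum_j\mathbf v_j^T\mathbf A^{-1}\mathbf v_j=n$, some $j$ satisfies $\mathbf v_j^T\mathbf A^{-1}\mathbf v_j\le1/2$. If some $\mathbf v\in\mathcal V$ has $\mathbf v^T\mathbf A^{-1}\mathbf v>5/2$, replace $\mathbf v_j$ by $\mathbf v$.

The removal preserves positive definiteness, loses at most a factor two in the determinant, and increases the inverse. The insertion then gains a factor greater than $7/2$. Hence $\det\mathbf A$ grows by a factor greater than $7/4$. By compactness the process stops, and then $0<\mathbf v^T(\mathbf A/2)^{-1}\mathbf v\le5$ on $\mathcal V$.

For the count, let $\mathcal V_0$ contain, for each $T\in\mathcal T$, an $\mathbf S$-orthonormal basis of the vectors supported on $T$. Choose the starting basis from $\mathcal V_0$, each time maximizing the Euclidean distance $d_j$ to the span of the earlier choices. Let $\mathbf u_1,\dots,\mathbf u_n$ be its Gram–Schmidt orthonormalization.

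Then $|\mathbf u_j^T\mathbf v|\le d_j$ on $\mathcal V_0$, so $(\mathbf u_j^T\mathbf v)^2\le rd_j^2$ on $\mathcal V(\mathcal T)$. Hadamard's inequality gives $\det\mathbf A\le(2nr)^n\prod_jd_j^2$ throughout. The initial determinant is $2^n\prod_jd_j^2$. There are therefore at most $n\log(nr)/\log(7/4)$ exchanges. □

Note that $\operatorname{tr}(\mathbf{SX}^0)=n$ and $\|\mathbf X^0\|_{\mathcal V}\le n$.

### 3.3. Algorithm Description

Put $\eta_\ell=4^{1-\ell}$ for $\ell\ge0$.

**Algorithm 1** (Homotopy Rank-One Descent)

1. Given $\mathbf S$, $\mathcal V$, and $\epsilon\in(0,1)$, let $L$ be the least integer with $\eta_L\le\epsilon$.
2. Compute $\mathbf X^0$ by Lemma 5. Set $\mathbf X^{(0)}=\mathbf X^0$ and $k=0$.
3. **For** $\ell=1,\dots,L$:
   - **While** some $\mathbf v\in\mathcal V$ satisfies $|\mathbf v^T(\mathbf X^k)^{-1}\mathbf v-1|>\eta_\ell$, obtain $\mathbf X^{k+1}$ from $\mathbf X^k$ and $\mathbf v$ by (6), and increase $k$ by one.
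   - Set $\mathbf X^{(\ell)}=\mathbf X^k$.
4. Return $\mathbf X^{(L)}$.

Any violating vector may be chosen in the inner loop.

## 4. Convergence Analysis

We first bound the number of rank-one terms for a general test set. The bound does not depend on the number of tests.

**Theorem 1.** *Let $\mathcal V$ be a test set for $\mathbf S\succeq\mathbf 0$, and let $\epsilon\in(0,1)$. Algorithm 1 terminates with a matrix $\mathbf X\succ\mathbf 0$ such that $\operatorname{err}(\mathbf X)\le\epsilon$ and $\operatorname{tr}(\mathbf{SX})\le n$. Moreover:*

*i. $\mathbf X$ is a linear combination of at most $4000\,n/\epsilon^2$ matrices $\mathbf v\mathbf v^T$ with $\mathbf v\in\mathcal V$.*

*ii. If $\mathbf S\succ\mathbf 0$ and $\mathbf S^{-1}$ is a nonnegative combination of such matrices, at most $258\,n/\epsilon$ are used.*

**Proof.** i. Let $k_\ell$ be the number of updates in stage $\ell$, with $k_0=0$. We prove by induction that stage $\ell$ terminates and that

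$$\eta_\ell\|\mathbf X^{(\ell)}\|_{\mathcal V}+k_\ell\eta_\ell^2\le220n. \tag{9}$$

This holds for $\ell=0$. For $\ell\ge1$, write $\eta=\eta_\ell$ and $\mathbf W=\mathbf X^{(\ell-1)}$. Then $\operatorname{err}(\mathbf W)\le4\eta$ and $\operatorname{tr}(\mathbf{SW})\le n$. Let $\mathbf Z$ be the iterate after $j$ updates of stage $\ell$. Summing (8) gives

$$f_0(\mathbf Z)+\frac\eta{12}\|\mathbf Z\|_{\mathcal V}+\frac{j\eta^2}{24}\le f_0(\mathbf W)+\frac\eta{12}\|\mathbf W\|_{\mathcal V}.$$

Lemma 1, applied to $\mathbf W$ with $\theta=1/96$, gives

$$f_0(\mathbf W)\le f_0(\mathbf Z)+\frac\eta{24}\|\mathbf Z\|_{\mathcal V}+n\log96.$$

Add these inequalities and multiply by 24. Because $24\log96<110$ and $2\eta=\eta_{\ell-1}/2$, we obtain

$$\eta\|\mathbf Z\|_{\mathcal V}+j\eta^2\le\tfrac12\eta_{\ell-1}\|\mathbf W\|_{\mathcal V}+110n\le220n.$$

This bounds $j$, so the stage terminates, and it proves (9).

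Since $\eta_L>\epsilon/4$, the number of terms is at most

$$2n+220n\sum_{\ell=1}^L\eta_\ell^{-2}\le2n+220n\cdot\frac{16}{15}\cdot\frac{16}{\epsilon^2}\le\frac{4000n}{\epsilon^2}.$$

ii. The matrix $\mathbf S^{-1}$ minimizes $f_0$, and $\|\mathbf S^{-1}\|_{\mathcal V}\le n$ by (5). By Lemma 1 with $\theta=1$, stage $\ell$ starts within $4\eta_\ell n$ of the minimum. Hence (7) gives $k_\ell\le48n/\eta_\ell$. These bounds sum to at most $256n/\epsilon$, and the initial point contributes $2n$ terms. □

We now state the main result.

**Theorem 2.** *Let $\mathbf S\succeq\mathbf 0$ and $\mathcal T$ satisfy Assumption 1, and let $\epsilon\in(0,1)$. Algorithm 1 with $\mathcal V(\mathcal T)$ returns $\mathbf X\succ\mathbf 0$ that satisfies (4) for every $T\in\mathcal T$, and*

$$\|\mathbf X\|_0\le4000\,r^2n/\epsilon^2.$$

*The entry $X_{ij}$ is zero unless some member of $\mathcal T$ contains both $i$ and $j$. The algorithm uses*

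$$O\big(n(\log n+\epsilon^{-2})(n^2+r^3|\mathcal T|)\big)$$

*operations. If $\mathbf S\succ\mathbf 0$ and $\mathbf S^{-1}$ is a sum of positive semidefinite matrices supported on members of $\mathcal T$, then $\|\mathbf X\|_0\le258\,r^2n/\epsilon$.*

**Proof.** Each term $\mathbf v\mathbf v^T$ is supported on $T\times T$ for some $T\in\mathcal T$. The claims on accuracy and support thus follow from Theorem 1.

There are $O(n\log n+n/\epsilon^2)$ selections, exchanges, and updates. Each changes the stored inverse, or the orthogonal projector in the greedy phase, in $O(n^2)$ operations by rank-one formulas. Finding a violating vector amounts to testing $O(|\mathcal T|)$ matrices of order at most $r$ for positive semidefiniteness. Symmetric elimination does each test in $O(r^3)$ operations and returns a violating vector when the test fails. The other quadratic forms needed in Lemma 5 also cost $O(r^3|\mathcal T|)$ per step, because $r|\mathcal T|\ge n$. □

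**Remark 1.** Taking $\mathcal T$ to be all $r$-subsets gives an $(r,\epsilon)$-fit. Prescribed zeros in (3) are respected by omitting the sets that contain a pair from $\Im$. When $\mathcal T$ consists of all $r$-subsets, the last assertion of the theorem covers every $\mathbf S^{-1}$ that is diagonally dominant after diagonal scaling. Such a matrix is a sum of positive semidefinite matrices supported on pairs (Boman et al. 2005).

The theorem yields a sampling guarantee that requires no structure in the population.

**Corollary 1.** *Let $\boldsymbol\Sigma\succ\mathbf 0$ be arbitrary, let $\epsilon\in(0,1)$, and let $m\ge9C_0r\epsilon^{-2}\log n$. With probability at least $1-1/n$, Algorithm 1, applied to the sample covariance with all $r$-subsets and tolerance $\epsilon/3$, returns an $(r,\epsilon)$-fit of $\boldsymbol\Sigma$ with $O(r^2n/\epsilon^2)$ nonzeros.*

**Proof.** Apply Lemma 2 with $\epsilon/3$. Its conclusion implies Assumption 1, and $(1\pm\epsilon/3)^2$ lies in $[1-\epsilon,1+\epsilon]$. □

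We turn to the objective value. The recursion below is standard for greedy methods (Shalev-Shwartz et al. 2010; see Zhao and Freund 2023 for barrier objectives). Here it needs neither a smoothness constant nor a prescribed radius.

**Theorem 3.** *Every iterate $\mathbf X^k$ of Algorithm 1 with $k\ge1$ satisfies*

$$f_0(\mathbf X^k)\le f_0(\mathbf Z)+\frac{192\,\|\mathbf Z\|_{\mathcal V}^2}{k}\qquad\text{for all }\mathbf Z\succ\mathbf 0.$$

**Proof.** Let $N=\|\mathbf Z\|_{\mathcal V}<\infty$ and $g_j=f_0(\mathbf X^j)-f_0(\mathbf Z)$. The sequence $g_j$ decreases, and we may assume that $g_k>0$. If update $j+1\le k$ belongs to stage $\ell$, then Lemma 1 and monotonicity give $g_j\le4\eta_\ell N$. By (7),

$$g_{j+1}\le g_j-\frac{g_j^2}{192N^2}.$$

Hence $1/g_{j+1}\ge1/g_j+1/(192N^2)$. Summing over $j<k$ proves the claim. □

For example, let $\mathcal T$ consist of all $r$-subsets, and let $\mathbf Z$ be the inverse covariance of a Gaussian Bayesian network with at most $r-1$ parents per vertex. Rescaling $\mathbf Z$ so that $\operatorname{tr}(\mathbf{SZ})=n$ and using (5), we obtain $f_0(\mathbf X^k)\le f_0(\mathbf Z)+192n^2/k$. This holds for all such networks at once.

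Phan and Menickelly (2020, theorem 1) show that a solution of (2) is never a global minimizer of (3). The next result identifies a budget at which (3) already has the higher likelihood, however dense the solution of (2) may be.

**Corollary 2.** *Let $\mathbf S$ be a correlation matrix with $|S_{ij}|<1$ for $i\ne j$. Let $0<\lambda\le1$, and let $\mathbf Z_\lambda$ solve (2). Algorithm 1, run on all pairs with $\epsilon=\lambda^2/9$, produces an iterate $\mathbf X$ such that*

$$\|\mathbf X\|_0\le3100\,n/\lambda^2\qquad\text{and}\qquad f_0(\mathbf X)<f_0(\mathbf Z_\lambda).$$

**Proof.** For $i\ne j$, the vectors $\mathbf v_\pm=(\mathbf e_i\pm\mathbf e_j)/\sqrt{2(1\pm S_{ij})}$ are tests, and

$$\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T=(1+S_{ij})\mathbf v_+\mathbf v_+^T-(1-S_{ij})\mathbf v_-\mathbf v_-^T.$$

Therefore $\|\cdot\|_{\mathcal V}\le\|\cdot\|_1$ on symmetric matrices.

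Put $a=\lambda\|\mathbf Z_\lambda\|_1/n$. Optimality along the ray through $\mathbf Z_\lambda$ gives $\operatorname{tr}(\mathbf{SZ}_\lambda)=n(1-a)$, so $0<a<1$. The matrix $\mathbf Z=(1+a)\mathbf Z_\lambda$ satisfies $\|\mathbf Z\|_{\mathcal V}\le2an/\lambda$ and

$$f_0(\mathbf Z)-f_0(\mathbf Z_\lambda)=na(1-a)-n\log(1+a)\le-na^2/2.$$

By Theorem 3, iterate $k=\lfloor1536n/\lambda^2\rfloor+1$ has a smaller objective value than $\mathbf Z_\lambda$.

If the algorithm stops earlier, Lemma 1 bounds the objective of its output by $f_0(\mathbf Z)+2\epsilon an/\lambda$. Because $\operatorname{tr}(\mathbf{SZ}_\lambda)\le\|\mathbf Z_\lambda\|_1$, we have $a\ge\lambda/2$. Thus $2\epsilon an/\lambda<na^2/2$, and the same conclusion follows. In both cases, $\|\mathbf X\|_0\le n+2(2n+k)\le3100n/\lambda^2$. □

**Remark 2.** If all off-diagonal entries of $\mathbf S$ equal $1/2$ and $\lambda<1/2$, then $\mathbf Z_\lambda$ has $n^2$ nonzeros. By uniqueness it is invariant under permutations of the variables, and the optimality conditions rule out a diagonal solution.

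Theorem 1 also has a geometric form.

**Corollary 3.** *Let $\mathbf p_1,\dots,\mathbf p_n$ be distinct points in a Euclidean space, and let $\epsilon\in(0,1)$. There is a graph on $[n]$ with $O(n/\epsilon^2)$ edges and real weights such that its Laplacian is positive semidefinite of rank $n-1$ and its effective resistances are within a factor $1\pm\epsilon$ of $\|\mathbf p_i-\mathbf p_j\|^2$ for all $i,j$. If these squared distances are the effective resistances of a connected graph with positive weights, then $O(n/\epsilon)$ edges suffice.*

**Proof.** Let $\mathbf S$ be the Gram matrix of $\mathbf p_i-\mathbf p_n$ for $i<n$. Use the tests $(\mathbf e_i-\mathbf e_j)/\|\mathbf p_i-\mathbf p_j\|$ in $\mathbb R^{n-1}$, where $\mathbf e_n=\mathbf 0$. The output of Algorithm 1 is a weighted Laplacian with its last row and column removed. In the second case, $\mathbf S^{-1}$ is such a matrix with nonnegative weights, so Theorem 1(ii) applies. □

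The resistance sparsifiers of Chu et al. (2018) have $n^{1+o(1)}/\epsilon$ edges. Corollary 3 removes the extra factor, at the price of allowing new edges and negative weights.

## 5. Limits of Sparse Approximation

### 5.1. The Number of Nonzeros

We show that both sparsity bounds of Theorem 2 have the right order for fixed $r$. It suffices to treat $r=2$. The instances in part (i) adapt the encoding construction of Larsen and Nelson (2017).

**Theorem 4.** *Let $\gamma,\epsilon\in(0,1)$.*

*i. If $\epsilon^{-2}\le n^{1-\gamma}$, there is a correlation matrix $\mathbf S\succeq\frac12\mathbf I$ all of whose $(2,\epsilon)$-fits have at least $\gamma n/(2000\epsilon^2)$ nonzeros.*

*ii. If $\epsilon^{-1}\le n^{1-\gamma}$, there is an $\mathbf S\succ\mathbf 0$ with diagonally dominant inverse all of whose $(2,\epsilon)$-fits have at least $\gamma n/(2000\epsilon)$ nonzeros.*

**Proof.** Let $d=\lfloor1/(20\epsilon^2)\rfloor$ in case (i) and $d=\lfloor1/(20\epsilon)\rfloor$ in case (ii). Every fit has at least $n$ nonzeros, so we may assume that $d\ge1$. Put $b=\lfloor n/(2d)\rfloor$. Then $b\ge en^\gamma$ and $bd\ge n/4$.

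Let $\mathbf B$ range over the $d\times d$ arrays of $b\times b$ permutation matrices. Each $\mathbf B$ has $d$ ones in every row and column. The number of choices is

$$(b!)^{d^2}\ge(b/e)^{bd^2}\ge n^{\gamma nd/4}. \tag{10}$$

Identify the rows and columns of $\mathbf B$ with two disjoint subsets of $[n]$. We associate a matrix $\mathbf S$ with each $\mathbf B$ so that any fit determines $\mathbf B$. We use the following consequence of (4):

$$|(\mathbf X^{-1})_{ij}-S_{ij}|\le\epsilon\sqrt{S_{ii}S_{jj}}.$$

In case (i), assign the unit vector $d^{-1/2}\sum_iB_{ij}\mathbf e_i$ to each column index $j$, and assign $\mathbf e_i$ to every other index $i$. Let $\mathbf S$ be the average of their Gram matrix and $\mathbf I$. Then $S_{ij}=B_{ij}/(2\sqrt d)$ for row indices $i$ and column indices $j$. For every fit, $B_{ij}=1$ exactly when $(\mathbf X^{-1})_{ij}>\tau$, where $\tau=1/(4\sqrt d)$.

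In case (ii), let $\mathbf A$ be the $n\times n$ adjacency matrix of the bipartite graph defined by $\mathbf B$, and put $\mathbf S=(\mathbf I-\mathbf A/(4d))^{-1}$. The entries of $\mathbf A^k$ are at most $d^{k-1}$ for $k\ge1$. The Neumann series gives $S_{ij}\ge1/(4d)$ on edges, $S_{ij}\le1/(12d)$ on nonedges, and $S_{ii}\le4/3$. The entrywise error of a fit is at most $1/(15d)$, so the threshold $\tau=1/(6d)$ recovers $\mathbf B$.

Suppose that each of these matrices $\mathbf S$ has a fit with at most $\kappa$ nonzeros. There are at most $n^{3\kappa}$ supports. On a fixed support, $\mathbf B$ is determined by the signs of the $n^2$ polynomials $\operatorname{adj}(\mathbf X)_{ij}-\tau\det\mathbf X$. They have degree at most $n$ in at most $\kappa$ variables, so Lemma 3 allows at most $n^{8\kappa}$ patterns. Comparison with (10) gives $\kappa\ge\gamma nd/44$. Because $d\ge(d+1)/2$, both claims follow. □

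### 5.2. The Maximum Degree

For fixed $r$ and $\epsilon$, Theorem 2 bounds the average degree by a constant. We now ask whether the same is possible for every vertex. Let $\Delta(n,r,\epsilon)$ be the least integer such that every $n\times n$ matrix $\mathbf S\succ\mathbf 0$ has an $(r,\epsilon)$-fit of at most that maximum degree.

**Theorem 5.** *Let $0<\epsilon\le1/2$.*

*i. $\Delta(n,2,\epsilon)\le C\epsilon^{-6}\log^2(2/\epsilon)$.*

*ii. $\Delta(n,r,\epsilon)\le Cr\epsilon^{-2}\log n$.*

*iii. For all sufficiently large $n$, we have $\Delta(n,3,\epsilon)>\frac14\sqrt{\log n}$, and $\Delta(n,r,\epsilon)>\frac14\log n$ for $r\ge4$.*

**Proof of (i).** We perturb the covariance so that many small, disjoint groups of variables become linearly dependent. Each dependency frees one coordinate, which can then carry a copy of a vertex of high degree.

Put $\delta=\epsilon/20$ and $t=\lceil2C_0\delta^{-2}\log n\rceil$. Choose an integer $b=O(\epsilon^{-2}\log(2/\epsilon))$, independent of $n$, such that

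$$n^{b/2}>(5b/\delta)^t. \tag{11}$$

If $n\le100b^2$, take $\mathbf X=\mathbf S^{-1}$. Assume from now on that $n>100b^2$.

*Step 1 (Creating dependencies).* By Lemma 2, there are $\mathbf p_1,\dots,\mathbf p_n\in\mathbb R^t$ whose Gram matrix is within a factor $1\pm\delta$ of $\mathbf S$ on all pairs. Rescaling variables affects neither (4) nor supports, so assume that $\|\mathbf p_i\|=1$.

Let $\sigma(i,j)$ be the sine of the angle between the lines through $\mathbf p_i$ and $\mathbf p_j$. It is a metric, being the operator-norm distance between the two orthogonal projectors. Put $\rho_i=\min_{j\ne i}\sigma(i,j)>0$. For $i\ne j$,

$$\|\alpha\mathbf p_i+\beta\mathbf p_j\|\ge\max\{|\alpha|\rho_i,\ |\beta|\rho_j\}. \tag{12}$$

Call an ordered pair $(i,j)$ of distinct indices *good* if $\sigma(i,j)\le2\rho_i$. Take a maximal family of disjoint good pairs, and fix a nearest neighbor for each index. By maximality, the nearest neighbor of an unmatched index is matched. Two unmatched indices cannot share a nearest neighbor, since they would form a good pair in one of the two orders. Hence at least half of the indices are matched, and the family has at least $n/4$ pairs.

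To each pair $(i,j)$ of the family, attach the unit vector

$$\mathbf d_i=\frac{\mathbf p_i-(\mathbf p_i^T\mathbf p_j)\mathbf p_j}{\sigma(i,j)}.$$

Any collection of at least $n/8$ pairs has at least $(n/(8b))^b\ge n^{b/2}$ subsets of size $b$. The corresponding sums of the $\mathbf d_i$ lie in a ball of radius $b$, which is covered by $(5b/\delta)^t$ balls of radius $\delta/2$. By (11), two of the sums are within distance $\delta$. Cancelling common terms gives a nonempty set of at most $2b$ pairs with $\|\sum\pm\mathbf d_i\|\le\delta$.

Regard this sum as a linear combination of the vectors $\mathbf p_i$ with fixed coefficients. Choose one of its pairs $(o,j)$. The coefficient of $\mathbf p_o$ is $\pm1/\sigma(o,j)$, so moving $\mathbf p_o$ by at most $2\delta\rho_o$ makes the combination vanish. Remove the pairs used, and repeat while at least $n/8$ pairs remain.

We obtain $N\ge n/(16b)$ disjoint groups $I_1,\dots,I_N$, each with at most $4b$ indices. Each group has a distinguished index $o_a$ and a linear form

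$$z_a(\mathbf x)=x_{o_a}-\sum_{i\in I_a\setminus\{o_a\}}\gamma_ix_i.$$

Let $\mathbf S'$ be the Gram matrix of the moved vectors. The distribution $\mathcal N(\mathbf 0,\mathbf S')$ is supported on the subspace $U=\{\mathbf x:z_a(\mathbf x)=0\text{ for all }a\}$. By (12), the moves change each norm $\|\alpha\mathbf p_i+\beta\mathbf p_j\|$ by a factor within $1\pm4\delta$.

*Step 2 (Fitting on the subspace).* Use the nondistinguished variables as coordinates on $U$. Apply Theorem 1 there with tolerance $\delta$, taking as tests the restrictions of the forms $\alpha x_i+\beta x_j$ that have variance one under $\mathbf S'$. We obtain a positive definite quadratic form on $U$,

$$Q(\mathbf u)=\sum_{k=1}^Kc_k(\alpha_ku_{i_k}+\beta_ku_{j_k})^2,\qquad K\le4000n/\delta^2.$$

Under the density on $U$ proportional to $e^{-Q/2}$, the variance of each such form differs from its value under $\mathbf S$ by a factor within $(1\pm\delta)^2(1\pm4\delta)^2$. This range lies strictly inside $(1-\epsilon,1+\epsilon)$.

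*Step 3 (Splitting vertices).* We join copies of a variable by stiff edges, a device familiar from the spectral theory of graph minors (Colin de Verdière 1998). For $\tau>0$, write each $\mathbf x\in\mathbb R^n$ uniquely as

$$\mathbf x=\mathbf u+\tau\sum_aw_a\mathbf e_{o_a},\qquad\mathbf u\in U,\quad w_a=z_a(\mathbf x)/\tau. \tag{13}$$

Put $D_0=\lceil2K/N\rceil=O(b/\epsilon^2)$. If $u_i$ occurs $k_i$ times in $Q$, allot to it $\lfloor k_i/D_0\rfloor$ of the variables $w_a$. There are enough of them, because $\sum_ik_i\le2K$. Arrange $u_i$ and its allotted variables in a path. Distribute the occurrences of $u_i$ among the members of this path, at most $D_0$ to each, and call the resulting quadratic form $\widetilde Q$.

Let $\boldsymbol\xi\in\mathbb R^N$ list the consecutive differences along all paths, together with the unallotted $w_a$. The map $(\mathbf u,\mathbf w)\mapsto(\mathbf u,\boldsymbol\xi)$ is invertible and independent of $\tau$, and $\widetilde Q(\mathbf u,\mathbf 0)=Q(\mathbf u)$. Define $\mathbf X_\tau$ by

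$$\mathbf x^T\mathbf X_\tau\mathbf x=\widetilde Q(\mathbf u,\boldsymbol\xi)+\tau^{-2}\|\boldsymbol\xi\|^2. \tag{14}$$

By block inversion, this form is positive definite for small $\tau$. Under the corresponding Gaussian law, as $\tau\to0$, the covariance of $\mathbf u$ tends to that of Step 2, and the covariance of $\boldsymbol\xi$ tends to zero. By (13), $\mathbf X_\tau^{-1}$ also tends to the covariance of Step 2. Thus $\mathbf X_\tau$ is a $(2,\epsilon)$-fit for small $\tau$.

Each of the forms $u_i$ and $w_a$ involves at most $4b$ coordinates of $\mathbf x$, and each coordinate appears in at most three of these forms. Each form occurs in at most $D_0+2$ squares in (14), and each square contains at most two forms. The maximum degree is therefore at most $24b(D_0+2)=O(b^2/\epsilon^2)$. □

**Proof of (ii).** Let $t=\lceil4C_0r\epsilon^{-2}\log n\rceil$. If $n\le t$, take $\mathbf S^{-1}$. Otherwise, Lemma 2 gives $\mathbf p_1,\dots,\mathbf p_n\in\mathbb R^t$ whose Gram matrix is within $1\pm\epsilon/2$ of $\mathbf S$ on all $r$-subsets. Almost surely, any $t$ of them form a basis. For $i>t$, write $\mathbf p_i=\sum_{j=i-t}^{i-1}c_{ij}\mathbf p_j$.

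Let $(x_1,\dots,x_t)$ be Gaussian with covariance equal to the Gram matrix of $\mathbf p_1,\dots,\mathbf p_t$. For $i>t$, put $x_i=\sum_jc_{ij}x_j+\tau\xi_i$, with independent standard normal $\xi_i$. The inverse covariance of $\mathbf x$ is a band matrix of maximum degree at most $2t$. As $\tau\to0$, the covariance tends to the Gram matrix of the $\mathbf p_i$. □

**Proof of (iii).** We construct many variables from a few hubs. A fit of low degree would force many disjoint, small dependencies that avoid the hubs. A counting argument shows that no placement of the hubs permits this.

It suffices to take $\epsilon=1/2$ and $r=s+1$ with $s\in\{2,3\}$. Let $D=\lfloor\frac14\sqrt{\log n}\rfloor$ if $s=2$, and $D=\lfloor\frac14\log n\rfloor$ if $s=3$. Put

$$H=\Big\lceil\frac n{\log^8n}\Big\rceil,\qquad J=\Big\lceil\frac n{\log^3n}\Big\rceil,\qquad M=3^D,\qquad R=n^{D+3}.$$

There are $H$ hubs and $n-H$ leaves. Each leaf independently receives a uniformly random *type* $(i_1,\dots,i_s,a_1,\dots,a_s)\in[H]^s\times[R]^s$. Given hub vectors $\mathbf h_1,\dots,\mathbf h_H$, the vector of that leaf is $\sum_ja_j\mathbf h_{i_j}$.

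Call the hub vectors *spread* if every subspace of dimension at most $D$ contains at most $M$ of them. A *circuit* is a set of at most $D+1$ leaves whose vectors are minimally linearly dependent.

*Step 1 (Few disjoint circuits).* We claim that, for large $n$, the types can be chosen so that no spread configuration in $\mathbb R^{D+1}$ has $J$ disjoint circuits.

Fix a spread configuration and a set of $\ell\le D+1$ leaves. If they form a circuit, any $\ell-1$ of them span the same subspace $F$ of dimension $\ell-1$. There are two cases.

- Some leaf lies in the span of the other $\ell-1$ leaves, although one of its hub vectors does not. Given everything else, at most one value of the coefficient of that hub allows this. This case has probability at most $\ell/R$.
- All $s\ell$ sampled hub vectors lie in $F$. Reveal them in order. At least $(s-1)\ell+1$ of them lie in the span of their predecessors, and that span has dimension at most $D$. This case has probability at most $2^{s\ell}(M/H)^{(s-1)\ell+1}$.

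The expected number $\mu$ of circuits therefore satisfies

$$\mu\le\frac{(D+1)^2}{n^2}+\frac MH\sum_{\ell=1}^{D+1}\Big(2^sn\,(M/H)^{s-1}\Big)^\ell.$$

For $s=3$, we have $M\le n^{0.28}$, so the base of the power tends to zero. For $s=2$, the sum is at most $(D+1)(4M\log^8n)^{D+1}\le n^{0.07+o(1)}$, whereas $M/H=n^{-1+o(1)}$. In both cases $\mu\le1/e$ for large $n$, uniformly over spread configurations. Disjoint sets of leaves are independent, so $J$ disjoint circuits occur with probability at most $\mu^J\le e^{-J}$.

This event depends on the configuration only through which tuples of at most $D+1$ types are dependent. That information is given by the vanishing of $\exp(O(\log^3n))$ Gram determinants. They are polynomials of degree at most $2(D+1)$ in $H(D+1)$ variables. By Lemma 3, the number of patterns is at most

$$\exp\big(O(H\log^4n)\big)=\exp\big(O(n/\log^4n)\big)=e^{o(J)}.$$

A union bound over the patterns of spread configurations proves the claim. Fix such types.

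*Step 2 (Passing to a limit).* Let $\mathbf S_0$ be the Gram matrix of all $n$ vectors when the hubs are orthonormal. Suppose that, for every $\tau>0$, the matrix $\mathbf S_0+\tau\mathbf I$ has an $(s+1,1/2)$-fit $\mathbf X_\tau$ of maximum degree at most $D$. The matrices $\mathbf Y_\tau=\mathbf X_\tau^{-1}$ stay bounded as $\tau\to0$. Pass to a sequence along which the graph of $\mathbf X_\tau$ is constant and $\mathbf Y_\tau\to\mathbf Y$.

Write $\mathbf Y$ as a Gram matrix. The linear relation that defines a leaf involves at most $s+1$ variables and has variance zero under $\mathbf S_0$. By (4), it also has variance zero under $\mathbf Y$. Thus the leaf vectors of $\mathbf Y$ are generated from its hub vectors by the chosen types, and $\operatorname{rank}\mathbf Y\le H$.

Each $2\times2$ hub block of $\mathbf Y$ has eigenvalues in $[1/2,3/2]$, so the correlation of two hubs is at most $1/2$ in absolute value. The normalized hub vectors are then at pairwise distance at least one. By a volume comparison, at most $3^D$ of them lie in a subspace of dimension at most $D$. The hubs are therefore spread.

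A generic linear map into $\mathbb R^{D+1}$ preserves the dependence or independence of every set of at most $D+1$ of the $n$ vectors. It thus preserves both spreadness and circuits. By Step 1, the vectors of $\mathbf Y$ have fewer than $J$ disjoint circuits.

*Step 3 (Low degree forces many circuits).* Let $N_i$ consist of vertex $i$ and its neighbors, and let $I=\{i:\mathbf Y[N_i]\succ\mathbf 0\}$. Column $i$ of $\mathbf X_\tau$ is supported on $N_i$, so

$$(\mathbf X_\tau)_{ii}=\big(\mathbf Y_\tau[N_i]^{-1}\big)_{ii}.$$

For $i\in I$, this quantity stays bounded. Hence the positive definite matrices $\mathbf X_\tau[I]$ stay bounded. Because $\mathbf Y_\tau[I]\succeq(\mathbf X_\tau[I])^{-1}$, we get $\mathbf Y[I]\succ\mathbf 0$, and so $|I|\le H$.

At most $H(D+1)$ of the sets $N_i$ contain a hub. Thus, for at least $n-H(D+2)$ indices $i$, the set $N_i$ is a dependent set of at most $D+1$ leaves and contains a circuit. Each $N_i$ meets $N_j$ for at most $(D+1)^2$ indices $j$. A greedy selection yields at least

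$$\frac{n-H(D+2)}{(D+1)^2}\ge J$$

disjoint circuits for large $n$, contradicting Step 2. Hence some $\mathbf S_0+\tau\mathbf I$ has no fit of maximum degree at most $D$. □

## 6. Conclusions

For fixed $r$, a budget of order $n/\epsilon^2$ in the ℓ₀-constrained model suffices to reproduce all $r$-dimensional marginals of any nondegenerate Gaussian distribution to relative accuracy $\epsilon$. This order is optimal for $\epsilon\ge n^{-0.49}$, and a homotopy descent method attains it with no dependence on conditioning. As a result, agreement on small marginals at this accuracy and budget is not, by itself, evidence that the true inverse covariance is sparse. Bounded maximum degree is more restrictive: it always suffices for pairs, and it can fail for triples.

We have not determined the optimal dependence on $r$ in Theorem 2 or the optimal exponent of $\epsilon$ in Theorem 5(i). For triples and fixed $\epsilon$, the order of the maximum degree remains between $\sqrt{\log n}$ and $\log n$. The behavior of Algorithm 1 in finite precision also remains to be studied.
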